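\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sc}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\aff}{aff}

\title{How Much Rank Do Queries and Keys Need Together?\\
Rank--Error Bounds for Multi-Head LoRA}
\author{Claude}
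\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When low-rank adaptation (LoRA) is applied to both the queries and the keys of an attention layer, the two updates multiply, all heads share them, and no head can exceed its original width. We determine the rank that such an adapter needs to approximate a given target, up to a factor that depends only on the overlap $\kappa$ between the target heads. We define a tail $T_s$ for the tuple of per-head score updates, which for one head is the usual singular-value tail. Every adapter of total rank $s$ has task-weighted squared score error at least $T_s$, and the optimal error at query and key ranks $(2\kappa+1)s$ is at most $T_s$. This holds for arbitrary pretrained and target weights, with no conditioning or small-update assumption. A polynomial-time procedure produces the adapter and a certificate for the lower bound, giving an $O(\kappa)$-approximation of the least rank at every tolerance. Polynomial dependence on overlap is unavoidable: approximation within $\kappa^{c_0}$ is NP-hard for some absolute $c_0>0$. For linearly independent target heads, the rank needed for zero error is within a factor two of the noncommutative rank of the score updates. We also derive attention KL bounds and extend the score bounds to grouped-query attention and to rotary embeddings with well-separated frequencies.
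\end{abstract}

\section{Introduction}

Suppose that an attention layer has been fully fine-tuned, and we wish to reproduce it with a LoRA adapter~\cite{hu}. Conangla Planes~\cite{cp} asked how much rank this takes on inputs from the downstream task. If only the queries change, the scores are linear in the update. That paper shows, under explicit assumptions, that a task-weighted singular-value tail then controls the best attention error.

Fine-tuning changes keys as well as queries, however, and LoRA is often applied to both. Here the known bounds do not determine the rank. For one head, the upper bound in~\cite[Theorem~8.1]{cp} contains a factorization gap, defined by a nonconvex problem for which that paper gives neither a universal bound nor an algorithm. For a multi-head layer, it gives only a lower bound that lets every head spend the entire rank budget.

Three features make the joint problem difficult. A change in scores can be paid for on the query side or on the key side. One rank direction can serve every head, so this choice must be made for the whole layer. Finally, the score matrix of each head must still factor through the head's width. Examples~\ref{ex:under} and~\ref{ex:over} show that the natural singular-value criteria can be wrong by a factor of the order of the number of heads, in either direction.

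\paragraph{Overview of the results.}
Let $\Sc_{r_Q,r_K}$ be the optimal task-weighted squared score error at query rank $r_Q$ and key rank $r_K$. Our main result, Theorem~\ref{thm:main}, is
\[
 \Sc_{r_Q,r_K}\ge T_{r_Q+r_K},
 \qquad
 \Sc_{(2\kappa+1)s,\,(2\kappa+1)s}\le T_s .
\]
The curve $T_s$ is obtained by rescaling the score updates of all heads together. The integer $\kappa$ measures how many target heads read any one input direction. The same $T_s$ appears in both inequalities, so the only loss is in the rank.

The proof has two steps. Theorem~\ref{thm:tuple} shows that $T_s$ governs a relaxed problem, in which one row subspace and one column subspace are deleted from all the score updates. Theorem~\ref{thm:lift} converts any such pair of subspaces into an actual adapter without increasing the error. Section~\ref{sec:overlap} shows that dependence on $\kappa$ is necessary, both for this curve and for any efficient method. Section~\ref{sec:ext} treats other attention architectures, and Section~\ref{sec:alg} gives the algorithm.

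\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We bracket the least rank of a fused multi-head query/key adapter within a factor $4\kappa+2$, at every score tolerance and for all weights. For a single head the factor is two, with no factorization gap.
\item We give a polynomial-time procedure that builds the adapter and certifies that much smaller ranks fail.
\item We prove that approximating the least rank within a fixed power of $\kappa$ is NP-hard.
\item We obtain two-sided bounds for attention KL, for shared keys, and for rotary embeddings.
\end{enumerate}

\paragraph{Positioning relative to prior work.}
The formulation and the passage from scores to KL come from~\cite{cp}. Zeng and Lee~\cite{zeng} showed that the ranks of updates to square nonsingular factors add. At zero error, our relaxed problem is the computation of noncommutative rank~\cite{fr,ggow}, and our iteration adapts the scaling method of Franks, Soma, and Goemans~\cite{fsg}. What we add is the link between this theory and LoRA, a guarantee at positive error, the construction that respects head width, and the hardness theorem. Section~\ref{sec:related} expands on these comparisons.

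\section{Problem formulation}
\label{sec:setup}

The layer has $H$ heads of width $p$, with pretrained matrices $K_j,Q_j\in\R^{p\times d}$. A downstream input $u$ supplies token representations $X(u)\in\R^{n(u)\times d}$ and a query representation $h(u)\in\R^d$. Head $j$ applies softmax to the scores $\beta X(u)K_j^\T Q_jh(u)$. The target is given by arbitrary matrices $K_{*,j},Q_{*,j}$ of the same shape.

An \emph{adapter} consists of a query update $A$ and a key update $B$ in $\R^{Hp\times d}$, with head blocks $A_j,B_j$. Rank constraints apply to the stacked matrices $A$ and $B$. Following~\cite{cp}, put
\[
 G(u)=\beta^2X(u)^\T\Bigl(I-\tfrac1{n(u)}\mathbf 1\mathbf 1^\T\Bigr)X(u),
 \qquad G=\E G(u),\qquad \Sigma=\E[h(u)h(u)^\T].
\]
If $G(u)$ and $h(u)$ are independent, an error $\Delta$ in a head's score matrix causes mean squared centered score error $\|G^{1/2}\Delta\Sigma^{1/2}\|_\F^2$. We use this weighted norm throughout.

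To simplify notation, multiply all key matrices on the right by $G^{1/2}$ and all query matrices by $\Sigma^{1/2}$, keeping their names. The objective becomes
\begin{equation}
 \boxed{\;
 \Sc_{r_Q,r_K}
 =\inf_{\substack{\rank A\le r_Q\\ \rank B\le r_K}}
 \sum_{j=1}^H\bigl\|(K_j+B_j)^\T(Q_j+A_j)-W_{*,j}\bigr\|_\F^2,
 \qquad W_{*,j}=K_{*,j}^\T Q_{*,j}.\;}
 \label{eq:objective}
\end{equation}
This substitution is valid for singular weights too. Projecting the rows of $A$ and $B$ onto the ranges of $\Sigma$ and $G$ increases neither rank nor error, and the result corresponds to the adapter $(A\Sigma^{\dagger/2},BG^{\dagger/2})$ in the original coordinates. The rank needed at tolerance $\epsilon\ge0$ is
\[
 r(\epsilon)=\min\{r:\Sc_{r,r}\le\epsilon\}.
\]

Write $\Pi_U$ for the orthogonal projector onto a subspace $U$. Put $\Pi_U^\perp=I-\Pi_U$ and $\tail_k(F)=\sum_{i>k}\sigma_i(F)^2$. The \emph{score updates} are $C_j=W_{*,j}-K_j^\T Q_j$. The \emph{overlap} $\kappa$ of the target is defined by
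\begin{equation}
 \Omega_K=\sum_j\Pi_{\col(W_{*,j})},\qquad
 \Omega_Q=\sum_j\Pi_{\col(W_{*,j}^\T)},\qquad
 \kappa=\bigl\lceil\max\{\|\Omega_K\|_\op,\|\Omega_Q\|_\op\}\bigr\rceil .
 \label{eq:kappa}
\end{equation}
It is at most $H$, and it is at most one when the target heads read mutually orthogonal subspaces on each side. It involves neither the pretrained weights nor the sizes of the nonzero singular values of the heads.

For a sense of scale, let $K_*$ be the stacked target key matrix. Then $\|\Omega_K\|_\op\le\|K_*\|_\op^2/\min_j\sigma_p(K_{*,j})^2$. If the weighted matrices have independent standard Gaussian entries and $d=Hp$, this ratio tends to $4/(1-H^{-1/2})^2$ as $p$ grows, which is below $8$ for every $H\ge16$.

\section{From fused adapters to two subspaces}
\label{sec:tuple}

Let $U$ and $V$ be the row spaces of $B$ and $A$. In every head, the adapter leaves the block of the score matrix on $U^\perp\times V^\perp$ unchanged. Its error is therefore at least
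\begin{equation}
 N(U,V)=\sum_j\|\Pi_U^\perp C_j\Pi_V^\perp\|_\F^2 .
 \label{eq:N}
\end{equation}
The least value of $\dim U+\dim V$ with $N(U,V)=0$ is the \emph{noncommutative rank} of $(C_1,\dots,C_H)$~\cite{fr}. We need a counterpart of the singular-value tail for this notion of rank.

For symmetric matrices $0\preceq P,R\preceq I$, put $\widetilde C_j=P^{1/2}C_jR^{1/2}$ and
\[
 m(P,R)=\sum_j\|\widetilde C_j\|_\F^2,\qquad
 \ell(P,R)=\max\Bigl\{\Bigl\|\sum_j\widetilde C_j\widetilde C_j^\T\Bigr\|_\op,\
 \Bigl\|\sum_j\widetilde C_j^\T\widetilde C_j\Bigr\|_\op\Bigr\}.
\]
Thus $m$ is the energy of the rescaled updates, and $\ell$ is the most that one direction on either side can remove. Define the \emph{scaled tail} by
\begin{equation}
 T_s=\max_{0\preceq P,R\preceq I}\{m(P,R)-s\,\ell(P,R)\}.
 \label{eq:T}
\end{equation}
It is nonincreasing in $s$, with $T_0=\sum_j\|C_j\|_\F^2$ and $T_d=0$.

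\begin{theorem}[Eckart--Young bounds for matrix tuples]
\label{thm:tuple}
For every integer $s\ge0$,
\[
 \min_{\dim U\le s,\ \dim V\le s}N(U,V)\ \le\ T_s\ \le\ \min_{\dim U+\dim V\le s}N(U,V).
\]
If $H=1$, then $T_s=\tail_s(C_1)$.
\end{theorem}

Appendix~\ref{app:tuple} contains the proof. The next two examples, both with $p=1$, explain why the more familiar spectra cannot replace $T_s$.

\begin{example}[Headwise spectra underestimate the rank]
\label{ex:under}
Let $K_j=Q_j=e_j^\T$ and $W_{*,j}=2e_je_j^\T$, so that $\kappa=1$. Each $C_j$ has rank one, and the headwise lower bound of~\cite[Appendix~I]{cp} vanishes once $r_Q+r_K\ge1$. Taking $P=R=I$ gives $T_s\ge H-s$. Doubling the queries of $r_Q$ heads and the keys of $r_K$ others attains this value. Hence $\Sc_{r_Q,r_K}=T_{r_Q+r_K}=(H-r_Q-r_K)_+$.
\end{example}

\begin{example}[Stacked spectra overestimate the rank]
\label{ex:over}
Keep $K_j=Q_j=e_j^\T$ and add a coordinate $e_0$. Put $w_j=e_j+H^{-1/2}e_0$, $K_{*,j}=2w_j^\T$, and $Q_{*,j}=w_j^\T/2$, so that $\kappa\le2$. Both stacked weight updates have rank $H$. The horizontal and vertical concatenations of the $C_j$ have rank $H+1$. Yet $A_j=B_j=H^{-1/2}e_0^\T$ is an exact adapter of ranks $(1,1)$, and $T_2=0$.
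\end{example}

\section{Rank--error bounds for joint multi-head LoRA}
\label{sec:main}

The relaxation~\eqref{eq:N} treats every entry outside the block $U^\perp\times V^\perp$ as free. An adapter does not have this freedom, since each score matrix must keep rank at most $p$. The next theorem bounds the extra rank that this restriction costs.

\begin{theorem}[From subspaces to adapters]
\label{thm:lift}
For subspaces $U,V\subseteq\R^d$, let $\mu=\lceil\tr(\Pi_U\Omega_K)\rceil+\lceil\tr(\Pi_V\Omega_Q)\rceil$. Then
\[
 \Sc_{\dim V+\mu,\ \dim U+\mu}\le N(U,V).
\]
\end{theorem}

The construction first moves the pretrained keys along $U$ and the pretrained queries along $V$. This can create a very large error where a target head is nearly parallel to $U$ or $V$. We show that all of the excess can be removed by correcting $\mu$ singular directions in the whole layer. Each correction costs one unit of query rank and one of key rank, and does not widen its head. The details are in Appendix~\ref{app:lift}.

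\begin{theorem}[Joint multi-head rank--error bounds]
\label{thm:main}
For all pretrained and target weights and all integers $r_Q,r_K,s\ge0$,
\begin{equation}
 \boxed{\;\Sc_{r_Q,r_K}\ge T_{r_Q+r_K},\qquad
 \Sc_{(2\kappa+1)s,\,(2\kappa+1)s}\le T_s .\;}
 \label{eq:main}
\end{equation}
Consequently, with $s(\epsilon)=\min\{s:T_s\le\epsilon\}$, every $\epsilon\ge0$ satisfies
\begin{equation}
 \tfrac12\,s(\epsilon)\le r(\epsilon)\le(2\kappa+1)\,s(\epsilon).
 \label{eq:bracket}
\end{equation}
\end{theorem}

\begin{remark}[A few shared directions]
Suppose that at most $b$ eigenvalues of each of $\Omega_K$ and $\Omega_Q$ exceed an integer $\kappa'$. For subspaces of dimension at most $s$, both traces in Theorem~\ref{thm:lift} are then at most $bH+\kappa's$. Rank $(2\kappa'+1)s+2bH$ therefore also suffices in~\eqref{eq:main}.
\end{remark}

For one head the bracket is narrower. The lower bound below is known~\cite{zeng,cp}. The upper bound replaces the factorization gap of~\cite{cp} by a second value of the same spectral tail.

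\begin{corollary}[One head]
\label{cor:one}
If $H=1$, then
\[
 \tail_{r_Q+r_K}(C_1)\le\Sc_{r_Q,r_K}\le\tail_{\min\{r_Q,r_K\}}(C_1),
\]
and each bound is attained by suitable weights.
\end{corollary}

At zero tolerance, overlap can be removed by a change of coordinates whenever the target heads are linearly independent. This covers generic weights with $Hp\le d$ and nonsingular $G,\Sigma$.

\begin{corollary}[Zero error and noncommutative rank]
\label{cor:nc}
Suppose the subspaces $\col(W_{*,j})$ are linearly independent, and so are the subspaces $\col(W_{*,j}^\T)$. If $\nu$ is the noncommutative rank of $(C_1,\dots,C_H)$, then $\nu/2\le r(0)\le2\nu$.
\end{corollary}

Finally, let $\mathcal E_{r_Q,r_K}$ be the infimum, over the same adapters, of the expected sum of headwise KL divergences from the target attention to the adapted attention. Write $\psi(t)=\min\{t^2,t\}$.

\begin{corollary}[Attention KL]
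\label{cor:kl}
Assume that $G(u)$ and $h(u)$ are independent. Assume that, almost surely, all target probabilities are at least $a>0$ and $G(u)\preceq\Lambda G$. Assume also that $\E\|Mh\|^4\le c_h(\E\|Mh\|^2)^2$ for every fixed matrix $M$. Then
\[
 \mathcal E_{r_Q,r_K}\ge\frac{a\,\psi\bigl(\sqrt{T_{r_Q+r_K}}\bigr)}{2e^2(1+\Lambda\sqrt{c_h})},
 \qquad
 \mathcal E_{(2\kappa+1)s,\,(2\kappa+1)s}\le\min\bigl\{T_s/4,\sqrt{2HT_s}\bigr\}.
\]
\end{corollary}

These are the assumptions and constants that~\cite[Theorem~7.1]{cp} uses for query-only adaptation. Theorem~\ref{thm:main} and its corollaries are proved in Appendix~\ref{app:main}.

\section{Can the dependence on overlap be removed?}
\label{sec:overlap}

Example~\ref{ex:under} attains the lower bound in~\eqref{eq:main}. The rank factor in the upper bound is optimal within a factor three.

\begin{proposition}[Linear dependence for the scaled tail]
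\label{prop:sharp}
For all integers $\kappa,s\ge1$ there is a layer with overlap $\kappa$ such that $T_s=0$ and $\Sc_{r,r}\ge\kappa s-r$ for every $r$.
\end{proposition}

One might hope that another efficiently computable curve does much better. Unless $\mathrm P=\mathrm{NP}$, every such curve loses a power of $\kappa$.

\begin{theorem}[Hardness of approximating LoRA rank]
\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large integer $\kappa$. Given rational pretrained and target weights with overlap at most $\kappa$, and an integer $r$, it is NP-hard to distinguish between two cases:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item some adapter of ranks at most $(r,r)$ has zero error;
\item every adapter of ranks at most $(\kappa^{c_0}r,\kappa^{c_0}r)$ has error at least $1$.
\end{enumerate}
\end{theorem}

When many heads share a query direction, a cheap query update lets each head recombine its own keys freely. The key update must then span a small subspace that meets one prescribed affine subspace per head. Appendix~\ref{app:hard} encodes Label Cover in this problem.

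\section{Shared keys and rotary embeddings}
\label{sec:ext}

In grouped-query attention~\cite{gqa}, each group of $g$ heads shares one key matrix and one key update. Define $T_s$ and $\Omega_Q$ as before. In $\Omega_K$, count each group once, using the row space of its target key matrix.

\begin{theorem}[Grouped-query attention]
\label{thm:gqa}
With these definitions, $\Sc_{r_Q,r_K}\ge T_{r_Q+r_K}$ and $\Sc_{(2g\kappa+1)s,\,(2\kappa+1)s}\le T_s$.
\end{theorem}

Rotary position embeddings (RoPE)~\cite{rope} replace a head's score matrix by a family indexed by the relative position $t$. This coupling is the obstruction to a spectral bound noted in~\cite{cp}. It can be treated as a multi-head problem. Combine the two rows belonging to frequency $\omega_f$ into one complex key row $k_{jf}$, and likewise form $q_{jf}$. The score matrix at offset $t$ is
\[
 W_j(t)=\sum_f\operatorname{Re}\bigl(e^{\mathrm i\omega_ft}\,\overline{k_{jf}}^{\,\T}q_{jf}\bigr).
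\]
Fix a distribution of offsets. Let $\Sc^{\rm rot}_{r_Q,r_K}$ be the infimum of $\E_t\sum_j\|W_j(t)-W_{*,j}(t)\|_\F^2$ over real adapters of the given ranks, with $W_j(t)$ computed from the adapted weights. Compute $T_s$ and $\kappa$ over $\mathbb C$, treating each pair $(j,f)$ as a head of width one.

\begin{theorem}[Rotary embeddings]
\label{thm:rope}
Suppose the second-moment matrix of the vector $(\cos\omega_ft,\sin\omega_ft)_f$ lies between $\gamma_-I$ and $\gamma_+I$. Then
\[
 \Sc^{\rm rot}_{r_Q,r_K}\ge\gamma_-T_{r_Q+r_K},\qquad
 \Sc^{\rm rot}_{(4\kappa+2)s,\,(4\kappa+2)s}\le\gamma_+T_s .
\]
\end{theorem}

For distinct frequencies in $(0,\pi)$ and offsets uniform on a growing interval of integers, both constants tend to $1/2$. Appendix~\ref{app:ext} proves the two extensions.

\section{Computing the rank and the adapter}
\label{sec:alg}

Put $\Phi_K(R)=\sum_jC_jRC_j^\T$ and $\Phi_Q(P)=\sum_jC_j^\T PC_j$. The following routine takes a trial rank $s\ge1$, a tolerance $\epsilon\ge0$, an accuracy $0<\eta\le T_0$, and a parameter $0<\delta<1$. It starts from $P=R=I$ and repeats three steps. Eigenvalues are listed in decreasing order.

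\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item \textbf{Look for subspaces.} If $\sum_{i>s}\lambda_i(\Phi_K(R))\le\epsilon+\eta$, return the span $U$ of the top $s$ eigenvectors of $\Phi_K(R)$, together with $V=\col(I-R)$. Apply the same test to $\Phi_Q(P)$, with the two sides exchanged.
\item \textbf{Look for a certificate.} Put $\tau=(m(P,R)-\epsilon)/s$. If $\ell(P,R)\le(1+\delta)\tau$, return $(P,R)$.
\item \textbf{Rescale one side.} Suppose $\|P^{1/2}\Phi_K(R)P^{1/2}\|_\op>(1+\delta)\tau$; otherwise exchange the two sides. Let $(\lambda_i,v_i)$ be the eigenpairs of $\Phi_K(R)$. Find $\theta>\lambda_s$ with
\begin{equation}
 \sum_i\min\{\lambda_i,\theta\}=\epsilon+s\theta,
 \label{eq:theta}
\end{equation}
and replace $P$ by $\sum_i\min\{1,\theta/\lambda_i\}\,v_iv_i^\T$, where $\theta/0=\infty$.
\end{enumerate}

The full procedure runs this routine for $s=1,2,\dots$ with $\delta=1/(2s)$. It stops at the first value $\hat s$ for which subspaces are returned, and applies the construction of Theorem~\ref{thm:lift} to them.

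\begin{theorem}[Certified rank selection]
\label{thm:alg}
The procedure stops with $\hat s\le\min\{d,2r(\epsilon)+1\}$. It returns an adapter with both ranks at most $(2\kappa+1)\hat s$ and error at most $\epsilon+2\eta$. If $\hat s\ge2$, it also returns $P,R$ with
\[
 m(P,R)-(\hat s-2)\,\ell(P,R)>\epsilon,
\]
which certifies that every adapter with $r_Q+r_K\le\hat s-2$ exceeds the tolerance. It uses $O(\hat s^4\log(2T_0/\eta))$ iterations. Each iteration, and the final construction, takes a number of arithmetic operations and eigendecompositions polynomial in $H,p,d$.
\end{theorem}

\section{Related work}
\label{sec:related}

\paragraph{Rank requirements of LoRA.}
The closest work is~\cite{cp}, whose joint query/key problem we address. Zeng and Lee~\cite{zeng} give the optimal error for products of adapted square matrices under a nonsingularity assumption, and use it to match Transformer weights. Their matrix result involves neither a narrow intermediate dimension nor a rank budget shared by several products. Jang, Lee, and Ryu~\cite{jang} and Nguyen-Chi et al.~\cite{nguyen} prove that regularized training objectives have low-rank minimizers, with bounds set by the sample size or by the rank of the frozen features. Those results give sufficient ranks. Ours compares the constructed rank with the least possible rank for the given target.

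\paragraph{Noncommutative rank and scaling.}
The subspace description of noncommutative rank is due to Fortin and Reutenauer~\cite{fr}. This rank can be computed in polynomial time, either algebraically~\cite{iqs} or by Gurvits's operator scaling~\cite{gurvits,ggow}. Franks, Soma, and Goemans~\cite{fsg} recover the optimal subspaces by scaling down marginals that exceed a threshold. We borrow that operation. At $\epsilon=0$ our potential is essentially their $k$-capacity objective, and our lower-bound certificate extends their comparison between scalings and covers. The additional ingredients are the shift of the potential by $\epsilon$ and the invariant that each scaling differs from the identity in fewer than $s$ directions. These let us treat tuples that are far from having small noncommutative rank.

\paragraph{Two-sided subspace models.}
Tang, Yuan, and Zhang~\cite{tang} use the objective~\eqref{eq:N} to reduce the dimension of matrix-valued data, and analyze alternating projections under a spiked statistical model. Theorem~\ref{thm:tuple} holds for every tuple and allows a factor two in total dimension. For one matrix, the optimum is given by Eckart and Young~\cite{ey}.

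\paragraph{Hardness tools.}
Our reduction starts from Label Cover~\cite{almss,raz,feige} and ends with the usual random decoding of short label lists. The selection of a few generic test tuples is a dimension count in the style of Heintz and Schnorr~\cite{hs}.

\section{Limitations}

Overlap is computed after task weighting. Strongly anisotropic activations can bring it close to $H$, and we have not measured it on trained models. Our results place the best efficient approximation ratio between $\kappa^{c_0}$ and $O(\kappa)$, but do not determine the exponent.

Theorem~\ref{thm:main} is unconditional as a statement about weighted score error. Its KL form inherits the probability floor and the other assumptions of~\cite{cp}, and we make no claim about task loss. The RoPE lower bound becomes weak when the context is too short to separate the slow frequencies.

The objective is an infimum, and in degenerate cases our construction approaches it with updates of growing norm. Running times assume exact arithmetic and exact eigendecompositions. The procedure needs the target weights, and we do not show that gradient training finds a comparable adapter.

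\section{Conclusion}

The rank of a fused query/key adapter is governed by all the score updates of the layer together. Their scaled tail determines it within a factor $4\kappa+2$ at every score tolerance, and an adapter and a lower-bound certificate can both be computed efficiently. Head width, conditioning, and the size of the target update do not enter this factor. Overlap between target heads does, and it must do so for any efficient method unless $\mathrm P=\mathrm{NP}$.

\appendix
\section*{Guide to the appendix}

Appendix~\ref{app:tuple} analyzes the scaled tail, Appendix~\ref{app:lift} constructs adapters from subspaces, and Appendix~\ref{app:main} combines the two. Appendix~\ref{app:hard} proves the results on overlap, and Appendix~\ref{app:ext} proves the extensions.

We use two standard facts about a matrix $\Phi\succeq0$ with decreasing eigenvalues $\lambda_i$~\cite{bhatia}. Ky Fan's inequality says that $\tr(\Theta\Phi)\le\sum_{i\le k}\lambda_i$ whenever $0\preceq\Theta\preceq I$ and $\tr\Theta\le k$ for an integer $k$. The trace rearrangement inequality says that $\tr(P\Phi)\ge\sum_ix_i\lambda_i$ when $P$ is symmetric with increasing eigenvalues $x_i$.

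\section{Proof of the bounds for matrix tuples}
\label{app:tuple}

\begin{lemma}[Certificates]
\label{lem:cert}
For all subspaces $U,V$ and all $0\preceq P,R\preceq I$,
\[
 N(U,V)\ge m(P,R)-(\dim U+\dim V)\,\ell(P,R).
\]
\end{lemma}

\begin{proof}
Put $U'=P^{1/2}U$ and $V'=R^{1/2}V$. Then $\Pi_{U'}^\perp P^{1/2}\Pi_U=0$ and $\Pi_VR^{1/2}\Pi_{V'}^\perp=0$, so
\[
 \Pi_{U'}^\perp\widetilde C_j\Pi_{V'}^\perp
 =\Pi_{U'}^\perp P^{1/2}\bigl(\Pi_U^\perp C_j\Pi_V^\perp\bigr)R^{1/2}\Pi_{V'}^\perp .
\]
The outer factors are contractions. Hence
\begin{align*}
 m(P,R)&\le\sum_j\Bigl(\|\Pi_{U'}\widetilde C_j\|_\F^2+\|\widetilde C_j\Pi_{V'}\|_\F^2
 +\|\Pi_{U'}^\perp\widetilde C_j\Pi_{V'}^\perp\|_\F^2\Bigr)\\
 &\le(\dim U+\dim V)\,\ell(P,R)+N(U,V).\qedhere
\end{align*}
\end{proof}

\begin{lemma}[The scaling routine]
\label{lem:scale}
The routine of Section~\ref{sec:alg} is well defined and executes Step~3 at most $1+4s\delta^{-2}\log(T_0/\eta)$ times. It returns one of the following:
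\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item subspaces $U,V$, each of dimension at most $s$, with $N(U,V)\le\epsilon+\eta$;
\item matrices $0\prec P,R\preceq I$ with $m(P,R)>\epsilon$ and $\ell(P,R)\le(1+\delta)(m(P,R)-\epsilon)/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain the invariant
\begin{equation}
 0\prec P,R\preceq I,\qquad \rank(I-P)\le s-1,\qquad\rank(I-R)\le s-1 .
 \label{eq:invariant}
\end{equation}
For $V=\col(I-R)$ we have $\Pi_V^\perp\preceq R$, and so $N(U,V)\le\tr(\Pi_U^\perp\Phi_K(R))$. A return in Step~1 therefore gives (a).

Suppose that both tests in Step~1 fail. By symmetry, it suffices to consider an update of $P$. Let $\lambda_i$ be the eigenvalues of $\Phi_K(R)$, and put $t=\sum_{i>s}\lambda_i>\epsilon+\eta$. Call $\widehat P$ \emph{admissible} if $0\prec\widehat P\preceq I$ and $\rank(I-\widehat P)\le s$. If $x_1\le\dots\le x_s$ are its smallest eigenvalues, then all the others equal one. The rearrangement inequality gives
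\begin{equation}
 m(\widehat P,R)-\epsilon=\tr(\widehat P\,\Phi_K(R))-\epsilon\ge\sum_{i\le s}x_i\lambda_i+t-\epsilon>\eta .
 \label{eq:mass}
\end{equation}
This applies to $P$ itself, so a return in Step~2 gives (b).

At $\theta=\lambda_s$, the left side of~\eqref{eq:theta} exceeds the right side by $t-\epsilon>0$. For large $\theta$ it is smaller, so a solution $\theta>\lambda_s$ exists. The new matrix $P'$ has eigenvalues $x_i'=\min\{1,\theta/\lambda_i\}$, and $x_i'=1$ for $i\ge s$. Thus~\eqref{eq:invariant} is preserved, and $m(P',R)-\epsilon=s\theta$.

Define the potential
\[
 \Psi(P,R)=s\log\bigl(m(P,R)-\epsilon\bigr)-\log\det P-\log\det R .
\]
We claim that $P'$ minimizes $\Psi(\cdot,R)$ over admissible matrices. The weights
\[
 w_0=\frac{t-\epsilon}{s\theta},\qquad w_i=\frac{\min\{\lambda_i,\theta\}}{s\theta}\quad(1\le i\le s)
\]
sum to one by~\eqref{eq:theta}. By~\eqref{eq:mass} and concavity of the logarithm,
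\begin{align*}
 s\log\bigl(m(\widehat P,R)-\epsilon\bigr)
 &\ge s\log(s\theta)+s\log\Bigl(w_0+\sum_{i=1}^sw_i\frac{x_i}{x_i'}\Bigr)\\
 &\ge s\log(s\theta)+\sum_{i=1}^ssw_i\log\frac{x_i}{x_i'}
 \ \ge\ s\log(s\theta)+\sum_{i=1}^s\log\frac{x_i}{x_i'} .
\end{align*}
The last step holds term by term: either $sw_i=1$, or else $sw_i<1$ and $x_i\le1=x_i'$. This proves the claim.

Now let $v$ be a top unit eigenvector of $P^{1/2}\Phi_K(R)P^{1/2}$, and take
\[
 \widehat P=P^{1/2}\Bigl(I-\frac{\delta}{1+\delta}vv^\T\Bigr)P^{1/2}.
\]
This is a rank-one decrease of $P$, so it is admissible by~\eqref{eq:invariant}. The eigenvalue of $v$ exceeds $(1+\delta)\tau$, which gives $m(\widehat P,R)-\epsilon\le(s-\delta)\tau$. Using the claim,
\[
 \Psi(P',R)-\Psi(P,R)\le s\log(1-\delta/s)+\log(1+\delta)\le-\delta+\log(1+\delta)\le-\delta^2/4 .
\]
Initially $\Psi\le s\log T_0$, and by~\eqref{eq:mass} we have $\Psi\ge s\log\eta$ before every execution of Step~3. The bound on the number of executions follows.
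\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuple}]
Lemma~\ref{lem:cert} gives the right inequality. The left one is immediate if $s=0$, $s\ge d$, or $T_0=0$. Otherwise fix $\epsilon>T_s$, and choose $\delta$ so small that $\epsilon-\delta T_0>T_s$. Outcome (b) would imply
\[
 T_s\ge m-s\ell\ge\epsilon-\delta(m-\epsilon)\ge\epsilon-\delta T_0,
\]
which is false. Outcome (a) therefore occurs. Let $\epsilon\downarrow T_s$ and $\eta\downarrow0$. The minimum over subspaces is attained by compactness, and the left inequality follows.

If $H=1$, the right inequality gives $T_s\le\tail_s(C_1)$. For the converse, take $R=I$ and let $P$ reduce the top $s$ singular values of $C_1$ to $\sigma_{s+1}$, leaving the others unchanged. Then $m=s\sigma_{s+1}^2+\tail_s(C_1)$ and $\ell=\sigma_{s+1}^2$.
\end{proof}

\section{Constructing adapters from subspaces}
\label{app:lift}

The first lemma corrects $k$ singular directions of a head without increasing its width.

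\begin{lemma}[Width-preserving correction]
\label{lem:width}
Let $K\in\R^{p\times d}$ and $Q\in\R^{p\times d'}$, and let $W\in\R^{d\times d'}$ have rank at most $p$. Put $F=W-K^\T Q$. For every $k\ge0$ and $\eta>0$, there are $A,B$ of rank at most $k$ such that
\[
 \|(K+B)^\T(Q+A)-W\|_\F^2\le\tail_k(F)+\eta .
\]
\end{lemma}

\begin{proof}
Assume $k\ge1$. Factor a best rank-$k$ approximation of $F$ as $F_k=DE$, where $D$ has $k$ columns. Put
\[
 J=\begin{bmatrix}K^\T&D\end{bmatrix},\qquad Y=\begin{bmatrix}Q\\E\end{bmatrix},
 \qquad\text{so that}\qquad JY=W-(F-F_k).
\]
This product has the desired error but has width $p+k$.

The matrix $W^\T J$ has $p+k$ columns and rank at most $p$. Choose $\Gamma\in\R^{(p+k)\times k}$ with orthonormal columns and $W^\T J\Gamma=0$. Put $Z=J\Gamma$ and $\Pi=I-ZZ^\dagger$. Then $\Pi W=W$, and therefore
\begin{equation}
 \|\Pi JY-W\|_\F^2=\|\Pi(F-F_k)\|_\F^2\le\tail_k(F).
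 \label{eq:projected}
\end{equation}

It remains to approach $\Pi JY$ by updates of rank $k$. The matrix $M=Z^\dagger J+(I-Z^\dagger Z)\Gamma^\T$ satisfies $M\Gamma=I$ and $J\Gamma M=ZZ^\dagger J$. Split $\Gamma$ into its first $p$ rows $\Gamma'$ and its last $k$ rows $\Gamma''$. For small $t$, define
\[
 \Gamma_t=\begin{bmatrix}\Gamma'\\ \Gamma''+tI\end{bmatrix},\qquad
 J_t=J-J\Gamma_t(M\Gamma_t)^{-1}M=\begin{bmatrix}K_t^\T&D_t\end{bmatrix}.
\]
Then $J_0=\Pi J$, $\rank(J_t-J)\le k$, and $J_t\Gamma_t=0$. For all but at most $k$ values of $t$, the matrix $\Gamma''+tI$ is invertible. The last identity then gives $D_t=-K_t^\T\Gamma'(\Gamma''+tI)^{-1}$, so
\[
 J_tY=K_t^\T\bigl(Q-\Gamma'(\Gamma''+tI)^{-1}E\bigr).
\]
Take $B=K_t-K$ and $A=-\Gamma'(\Gamma''+tI)^{-1}E$. Both have rank at most $k$. Finally, for $|t|\le1/(2\|M\|_\op)$,
\begin{equation}
 \|J_t-J_0\|_\op\le2|t|\,\|J\|_\op\|M\|_\op(1+\|M\|_\op).
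 \label{eq:perturb}
\end{equation}
Together with~\eqref{eq:projected}, a sufficiently small $t$ gives the claim.
\end{proof}

\begin{lemma}[Fractional deletion]
\label{lem:frac}
Let $0\preceq\Theta,\Xi\preceq I$ satisfy $\tr\Theta\le k$ and $\tr\Xi\le l$ for integers $k,l$. Every compatible matrix $F$ satisfies
\[
 \tail_{k+l}(F)\le\|(I-\Theta)^{1/2}F(I-\Xi)^{1/2}\|_\F^2 .
\]
\end{lemma}

\begin{proof}
By Ky Fan's inequality, the right side is at least $\tail_k(F(I-\Xi)^{1/2})$. This equals $\|\Pi F(I-\Xi)^{1/2}\|_\F^2$ for an orthogonal projector $\Pi$ of corank at most $k$. A second application bounds it below by $\tail_l(\Pi F)$. Since $\rank(F-\Pi F)\le k$, that quantity is at least $\tail_{k+l}(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Write $\mathcal K_j=\col(W_{*,j})$ and $\mathcal Q_j=\col(W_{*,j}^\T)$. Define the orthogonal sums
\[
 U_j=\mathcal K_j\oplus(\mathcal K_j+U)^\perp,\qquad
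 V_j=\mathcal Q_j\oplus(\mathcal Q_j+V)^\perp .
\]
Since $U_j+U=\R^d$, we can add a vector of $U$ to each row of $K_j$ to obtain a matrix $K_j'$ with rows in $U_j$. In the same way, adding vectors of $V$ to the rows of $Q_j$ gives a matrix $Q_j'$ with rows in $V_j$. The residual $F_j=W_{*,j}-(K_j')^\T Q_j'$ satisfies
\begin{equation}
 F_j=\Pi_{U_j}F_j\Pi_{V_j},\qquad
 \Pi_U^\perp F_j\Pi_V^\perp=\Pi_U^\perp C_j\Pi_V^\perp .
 \label{eq:residual}
\end{equation}

Put $\Theta_j=\Pi_{U_j}\Pi_U\Pi_{U_j}$ and $\Xi_j=\Pi_{V_j}\Pi_V\Pi_{V_j}$. By~\eqref{eq:residual},
\[
 \|\Pi_U^\perp C_j\Pi_V^\perp\|_\F^2
 =\tr\bigl(F_j^\T\Pi_U^\perp F_j\Pi_V^\perp\bigr)
 =\tr\bigl(F_j^\T(I-\Theta_j)F_j(I-\Xi_j)\bigr).
\]
The second summand of $U_j$ is orthogonal to $U$, so $\tr\Theta_j=\tr(\Pi_U\Pi_{\mathcal K_j})$. Hence $\sum_j\tr\Theta_j=\tr(\Pi_U\Omega_K)$, and similarly $\sum_j\tr\Xi_j=\tr(\Pi_V\Omega_Q)$.

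Apply Lemma~\ref{lem:frac} to the block-diagonal matrices $\bigoplus_jF_j$, $\bigoplus_j\Theta_j$, and $\bigoplus_j\Xi_j$. It gives $\tail_\mu(\bigoplus_jF_j)\le N(U,V)$. Let $k_j$ be the number of the top $\mu$ singular values that come from block $j$. Then
\[
 \sum_jk_j\le\mu,\qquad\sum_j\tail_{k_j}(F_j)\le N(U,V).
\]
Now apply Lemma~\ref{lem:width} to $(K_j',Q_j',W_{*,j})$ with rank $k_j$ and accuracy $\eta/H$. The total error is at most $N(U,V)+\eta$. The rows of the total key update lie in the sum of $U$ and subspaces of dimensions at most $k_1,\dots,k_H$, so its rank is at most $\dim U+\mu$. The query rank is likewise at most $\dim V+\mu$. Let $\eta\downarrow0$.
\end{proof}

\section{Proof of the main theorem and its consequences}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An adapter whose key and query updates have row spaces $U$ and $V$ has error at least $N(U,V)$. By Theorem~\ref{thm:tuple}, this is at least $T_{r_Q+r_K}$.

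For the upper bound, Theorem~\ref{thm:tuple} supplies $U,V$ of dimension at most $s$ with $N(U,V)\le T_s$. Both traces in Theorem~\ref{thm:lift} are at most the integer $\kappa s$, so $\mu\le2\kappa s$. This proves~\eqref{eq:main}. Taking $r_Q=r_K=r(\epsilon)$ and $s=s(\epsilon)$ gives~\eqref{eq:bracket}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The lower bound is~\eqref{eq:main} with $H=1$, and the upper bound is Lemma~\ref{lem:width}. If $K_1=Q_1=I$ and $C_1$ is diagonal, the two updates can correct disjoint sets of diagonal entries, which attains the lower bound. If $K_1=Q_1=0$, every adapted score matrix has rank at most $\min\{r_Q,r_K\}$, so the upper bound is an equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
If $\Sc_{r,r}=0$, compactness gives $U,V$ of dimension at most $r$ with $N(U,V)=0$. Hence $\nu\le2r$.

Neither $\nu$ nor $r(0)$ changes when all key matrices are multiplied on the right by one invertible matrix and all query matrices by another. By independence, these matrices can be chosen to make the target subspaces mutually orthogonal on each side. Then $\kappa\le1$. Apply Theorem~\ref{thm:lift} to a pair with $N(U,V)=0$ and $\dim U+\dim V=\nu$. Here $\mu\le\nu$, so both ranks are at most $2\nu$.
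\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
We use the rank-zero case of~\cite[Theorem~7.1]{cp}. Suppose, in the original coordinates, that the candidate and target scores of head $j$ differ by $\beta X(u)\Delta_jh(u)$, and put $q=\sum_j\|G^{1/2}\Delta_j\Sigma^{1/2}\|_\F^2$. Under our assumptions, that result places the expected summed KL between
\[
 \frac{a\,\psi(\sqrt q)}{2e^2(1+\Lambda\sqrt{c_h})}
 \qquad\text{and}\qquad\min\{q/4,\sqrt{2Hq}\}.
\]
For an adapter, $q$ is its error in~\eqref{eq:objective}. Both expressions are continuous and increasing in $q$. Take infima and apply~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
At $s=d$, Step~1 succeeds at once, so $\hat s\le d$. Since $(s-1)(1+1/(2s))<s$, outcome (b) at trial rank $s$ implies $m-(s-1)\ell>\epsilon$. If $\hat s\ge2$, the run at $s=\hat s-1$ therefore gives the stated certificate. It shows that $T_{\hat s-2}>\epsilon$, and so $\hat s\le s(\epsilon)+1\le2r(\epsilon)+1$. This inequality is trivial when $\hat s=1$.

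The last run returns subspaces with $N(U,V)\le\epsilon+\eta$. The construction in Appendix~\ref{app:lift} adds at most $\eta$ to the error. It uses only linear solves and singular-value decompositions, and~\eqref{eq:perturb} gives an explicit range for $t$. Summing the bound of Lemma~\ref{lem:scale} over $s\le\hat s$ gives the iteration count.
\end{proof}

\section{Lower bounds in terms of overlap}
\label{app:hard}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $H=d=\kappa s$, $p=1$, zero pretrained weights, and $W_{*,j}=e_je_{\lceil j/\kappa\rceil}^\T$. The overlap is $\kappa$. The choice $U=0$ and $V=\operatorname{span}(e_1,\dots,e_s)$ gives $T_s=0$. All adapted keys lie in one subspace $U'$ of dimension at most $r$, so the error is at least $\sum_j\|\Pi_{U'}^\perp e_j\|^2\ge\kappa s-r$.
\end{proof}

We use Label Cover in the following form~\cite{almss,raz,feige}. An instance consists of a $\Delta$-regular bipartite graph, an alphabet of size $\sigma$, and a nonempty set of allowed label pairs for each edge. There is a constant $c$ such that, for every integer $k\ge2$, the following is NP-hard on instances with $\Delta,\sigma\le k^c$: distinguish the case in which some labeling satisfies all edges from the case in which every labeling satisfies less than a $1/k$ fraction. The usual instances are biregular, and duplicating vertices equalizes the two degrees without changing the value.

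Put $D=2\sigma^2$ and $n_1=(2\sigma D)^2+1$. Give each vertex--label pair $(v,a)$ its own block $E_{v,a}$ of $D$ coordinates, and put $E_v=\bigoplus_aE_{v,a}$. For an edge $(v,w)$, a \emph{tuple} $y=(y_\rho)$ consists of one vector
\[
 y_\rho\in Y_\rho:=E_{v,a}\oplus E_{w,b}
\]
for each allowed pair $\rho=(a,b)$. Write $\aff(y)$ for its affine hull. The next lemma shows that a subspace passing close to polynomially many such affine hulls must nearly contain a substantial part of two compatible blocks.

\begin{lemma}[Edge gadget]
\label{lem:gadget}
There is $\epsilon_0>0$, depending only on $\sigma$, such that every edge $(v,w)$ has a list of $n_1$ tuples of linearly independent rational vectors with the following property. Suppose $0\preceq\Theta\preceq I$ acts on $E=E_v\oplus E_w$ and
\[
 \min_{x\in\aff(y)}x^\T(I-\Theta)x<\epsilon_0\quad\text{for every listed tuple }y .
\]
Then some allowed pair $(a,b)$ satisfies $\tr(\Theta\Pi_{E_{v,a}})>D/2$ and $\tr(\Theta\Pi_{E_{w,b}})>D/2$.
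\end{lemma}

\begin{proof}
We first choose the list so that, for every subspace $U_0\subseteq E$, the following holds: if some tuple is linearly independent modulo $U_0$, then so is a listed tuple.

Let $\mathcal Y=\prod_\rho Y_\rho$ have dimension $n_2$. Every $U_0$ is the kernel of a square matrix $Z$ of size $2\sigma D$. A tuple $y$ is independent modulo $U_0$ exactly when the Gram determinant $\phi(Z,y)$ of the vectors $Zy_\rho$ is nonzero. Consider the semialgebraic set
\[
 \bigl\{(Z,y^1,\dots,y^{n_1}):\ \phi(Z,\cdot)\not\equiv0,\ \ \phi(Z,y^i)=0\text{ for all }i\bigr\}.
\]
Each fiber over $Z$ has dimension at most $n_1(n_2-1)$. The set therefore has dimension at most $(2\sigma D)^2+n_1(n_2-1)<n_1n_2$, and its projection to $\mathcal Y^{n_1}$ is nowhere dense~\cite{bcr}. Any rational point outside this projection is a suitable list.

There are at most $\sigma^2$ allowed pairs. If every $Y_\rho$ has an image of dimension at least $\sigma^2$ in $E/U_0$, an independent tuple can be chosen greedily. Taking $U_0=0$ shows that independent tuples form a dense open subset of $\mathcal Y$. We may therefore also require every listed tuple to be independent.

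Now suppose that $U_0$ meets the span of every listed tuple nontrivially. No listed tuple is independent modulo $U_0$, so no tuple is. By the greedy argument, some $Y_{(a,b)}$ has an image of dimension less than $\sigma^2=D/2$ in $E/U_0$. It follows that
\begin{equation}
 \dim(U_0\cap E_{v,a})>D/2,\qquad\dim(U_0\cap E_{w,b})>D/2 .
 \label{eq:heavy}
\end{equation}

Finally, consider the continuous function
\[
 \chi(\Theta)=\max_{y\text{ listed}}\ \min_{x\in\operatorname{span}y,\ \|x\|=1}x^\T(I-\Theta)x .
\]
If $\chi(\Theta)=0$, then $U_0=\ker(I-\Theta)$ satisfies~\eqref{eq:heavy} for some allowed pair. Since $\Theta\succeq\Pi_{U_0}$, the conclusion of the lemma holds for $\Theta$. The matrices $\Theta$ for which the conclusion fails form a compact set, so $\chi$ has a positive minimum on that set. Each $\aff(y)$ lies in $\operatorname{span}y$ and has positive distance from the origin, because $y$ is independent. This gives a suitable $\epsilon_0$. There are only finitely many possible sets of allowed pairs, so we can fix one list for each and take the least $\epsilon_0$.
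\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a Label Cover instance with $n$ vertices, and set $d=n\sigma D$ and $p=\sigma^2$. Create one head for each edge and each of its listed tuples. Divide these $nn_1\Delta/2$ heads into $n/2$ groups of size $n_1\Delta$, and give each group a different coordinate vector $f$.

For the head with tuple $y$, fix an allowed pair $\rho_0$. The rows of its pretrained key matrix are the vectors $y_\rho-y_{\rho_0}$, padded with zero rows, so at least one row is zero. Its pretrained query matrix is zero, and its target score matrix is $y_{\rho_0}f^\T$. For fixed $k$ the lists are constants, so the construction takes polynomial time.

\emph{Overlap.} By construction, $\|\Omega_Q\|_\op=n_1\Delta$. Each target key lies in the space $E_v\oplus E_w$ of its edge, so
\[
 \Omega_K\preceq n_1\sum_{(v,w)}(\Pi_{E_v}+\Pi_{E_w})=n_1\Delta I .
\]
The overlap is therefore at most $n_1\Delta\le17k^{7c}$.

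\emph{Completeness.} Put $r=nD$. Given a satisfying labeling $(a_v)$, let $U=\bigoplus_vE_{v,a_v}$, which has dimension $r$. Every head has some $y_\rho\in U$. Add this vector to a zero row of the head's key matrix. The new row space contains $y_{\rho_0}$, so a query update of the form $zf^\T$ reproduces the target exactly. The key rank is at most $r$, and the query rank is at most $n/2\le r$.

\emph{Soundness.} Put $L=\sqrt{k/128}$. Suppose an adapter has error less than $\epsilon_0$, and the row space $U$ of its key update has dimension at most $Lr$. In the head with tuple $y$, the adapted score matrix maps $f$ into $\operatorname{span}\{y_\rho-y_{\rho_0}\}+U$. The error of that head is therefore at least $\min_{x\in\aff(y)}\|\Pi_U^\perp x\|^2$.

Call $(v,a)$ \emph{heavy} if $\tr(\Pi_U\Pi_{E_{v,a}})>D/2$. Apply Lemma~\ref{lem:gadget} to the compression of $\Pi_U$ to $E_v\oplus E_w$. It shows that every edge has an allowed pair of heavy labels. The traces sum to $\dim U$, so there are at most $2Ln$ heavy vertex--label pairs. At most $n/4$ vertices have more than $8L$ heavy labels, and by regularity they meet at most half of the edges.

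Give each vertex an independent, uniformly random heavy label. The expected fraction of satisfied edges is at least $\frac12(8L)^{-2}=1/k$. Hence, if the instance has value less than $1/k$, every adapter of key rank at most $Lr$ has error at least $\epsilon_0$.

\emph{Parameters.} Since the pretrained queries vanish, multiplying all targets by a number $\lambda$ multiplies the optimal errors by $\lambda^2$. A fixed integer $\lambda\ge\epsilon_0^{-1/2}$ raises the gap to one without changing the overlap. Given $\kappa$, choose $k=\lfloor(\kappa/17)^{1/(7c)}\rfloor$. The overlap is then at most $\kappa$, and $L\ge\kappa^{c_0}$ with $c_0=1/(15c)$ once $\kappa$ is large.
\end{proof}

\section{Grouped-query and rotary proofs}
\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:gqa}]
Sharing keys only restricts the class of adapters, so the lower bound is unchanged. For the upper bound, take $U,V$ from Theorem~\ref{thm:tuple} and follow the proof of Theorem~\ref{thm:lift}, with $\mathcal K_j$ the row space of the group's target key matrix. Then $K_j'$ and $\Theta_j$ can be taken to be the same throughout a group.

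Concatenate the group's residuals as $[F_1\ \cdots\ F_g]$. Use the common $\Theta_j$ on the left and $\Xi_1\oplus\dots\oplus\Xi_g$ on the right. Lemma~\ref{lem:frac}, applied to the direct sum over groups, gives correction ranks with sum at most $2\kappa s$ and total tail at most $T_s$.

The concatenated target of a group has rank at most $p$, so Lemma~\ref{lem:width} applies with $d'=gd$. A correction of rank $k$ changes the shared key matrix by rank at most $k$, and each of the $g$ query matrices by rank at most $k$. The total key rank is at most $s+2\kappa s$, and the total query rank is at most $s+2g\kappa s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rope}]
The arguments of Appendices~\ref{app:tuple} and~\ref{app:lift} hold over $\mathbb C$, with conjugate transposes in place of transposes. Theorem~\ref{thm:main} therefore applies to the complex heads $(j,f)$.

Let $\Delta_{jf}$ be the error in the score matrix of such a head. The error of head $j$ at offset $t$ is
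\[
 \sum_f\bigl(\cos(\omega_ft)\operatorname{Re}\Delta_{jf}-\sin(\omega_ft)\operatorname{Im}\Delta_{jf}\bigr).
\]
Apply the second-moment assumption to each matrix entry. The total expected squared error lies between $\gamma_-\sum_{j,f}\|\Delta_{jf}\|_\F^2$ and $\gamma_+\sum_{j,f}\|\Delta_{jf}\|_\F^2$.

A real update of rank $r$ gives a complex update of rank at most $r$, which proves the lower bound. Conversely, the real and imaginary parts of the rows of a complex rank-$r$ update span a real space of dimension at most $2r$. Taking $r=(2\kappa+1)s$ proves the upper bound.
\end{proof}

\end{document}
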